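\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb}
\def\rd{\,{\mathrm d}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\A{\mathcal{A}}
\def\I{\mathcal{I}}
\def\one{\mathbf{1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Accuracy versus stability in stochastic integration]
{Accuracy versus stability in approximation of stochastic integrals under analytic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider It\^o integrals of processes that are $\varrho$-H\"older continuous in the $r$th mean and whose supremum has a bounded moment of order $q>r\geq 2$. The integrand is known with precision $\delta_1$. The scalar Wiener process is known up to a disturbance $\delta_2p(t,W(t))$, where $p$ is $\alpha$-H\"older in time and $\beta$-H\"older in space. The error bound of Ka\l u\.za, Morkisz and Przyby\l owicz for the Riemann-Maruyama quadrature then grows like $n^{1-\min\{\alpha,\beta/2\}}$.

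We determine how far this growth can be reduced by an algorithm that uses nonadaptive evaluations and keeps the error $n^{-\varrho}$ for exact information. Fix $\delta_2>0$. If $\delta_1>0$ and $\alpha<1$, the best possible order is $\sqrt{\log n}$. If $\delta_1=0$, it is $(\log n)^{(1-\alpha-\varrho)/(2-2\alpha)}$ for $\alpha+\varrho<1$, and $\log\log n$ for $\alpha+\varrho=1$. In all other cases the error can be kept bounded. None of these orders depends on $\beta$. Moreover, a method that does not know the precisions, and converges as $1/n,\delta_1,\delta_2$ tend to zero independently, exists if and only if $\alpha=1$. For exactly known integrands the condition becomes $\alpha+\varrho>1$.
\newline\newline
\textbf{Key words:} Wiener process, noisy information, analytic noise model, unknown precision, stability, lower bounds
\newline\newline
\textbf{Mathematics Subject Classification:} 68Q25, 65C30.
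\end{abstract}
\maketitle

\section{Introduction}
This paper is concerned with computing the It\^o integral
\[
\I(X,W)=\int_0^1X(t)\rd W(t)
\]
from finitely many corrupted values of an integrand $X$ and of a scalar Wiener process $W$. We work in the analytic noise model of Ka\l u\.za, Morkisz and Przyby\l owicz \cite{KMP}. The integrand is $\varrho$-H\"older continuous in the $r$th mean and is observed with precision $\delta_1$. In place of $W(t)$ one observes $W(t)+\delta_2p(t,W(t))$, with an unknown function $p$.

For exact information the optimal error from $n$ evaluations has order $n^{-\varrho}$. For $p$ of class $C^{1,2}$ with polynomially bounded derivatives, it is proved in \cite{KMP} that the Riemann-Maruyama quadrature has error $\mathcal{O}(n^{-\varrho}+\delta_1+\delta_2)$. This quadrature need not be told the precisions, and refining its mesh does no harm. If $p$ is only $\alpha$-H\"older in time and $\beta$-H\"older in space, the bound of \cite[Corollary 1(iii)]{KMP} becomes
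\begin{equation}\label{old}
\mathcal{O}\bigl(n^{-\varrho}+\delta_1+\delta_2\,n^{1-\min\{\alpha,\beta/2\}}\bigr).
\end{equation}
The same growing factor occurs for the randomized Euler scheme in \cite{BKMPS}. Both papers leave lower bounds for H\"older noise open. For scalar SDEs and smooth $p$, a lower bound proportional to the precision of $W$ was recently obtained in \cite{MPW}. It does not grow with $n$.

We ask whether the growth in \eqref{old} belongs to the quadrature or to the problem. An algorithm that is told $\delta_2$ can avoid it by not refining the mesh, but then it does not converge when the data happen to be exact. We therefore study the smallest error $s_n$ under noise among all algorithms whose error for exact information is at most $n^{-\varrho}$. For fixed $\delta_2>0$ and the classes defined in Section 2, we prove that $s_n$ has the following exact order (Theorem \ref{main}).
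\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cccc}
 & $\alpha<1-\varrho$ & $\alpha=1-\varrho$ & $1-\varrho<\alpha<1$ & $\alpha=1$\\ \hline
$\delta_1=0$ & $(\log n)^{\frac{1-\alpha-\varrho}{2(1-\alpha)}}$ & $\log\log n$ & $1$ & $1$\\
$\delta_1>0$ & $\sqrt{\log n}$ & $\sqrt{\log n}$ & $\sqrt{\log n}$ & $1$
\end{tabular}
\end{center}
Thus the power of $n$ in \eqref{old} can always be replaced by $\sqrt{\log n}$, but in general it cannot be removed. For $\alpha\leq\beta/2$ we also find the sharp dependence on $\delta_1$ and $\delta_2$. In the cases marked $1$, and only in those, there is a method that converges without knowing the precisions (Corollary \ref{veto}).

The exponent $\beta$ does not appear in the table, although spatial roughness alone can make the Riemann-Maruyama quadrature diverge polynomially (Remark \ref{RM}). The reason is that a disturbance depending on $W(t)$ changes the fine structure of the path and can be detected. The main step of the paper is a quantitative form of this statement (Proposition \ref{rigid}). As long as one of a family of tests has not rejected it, the observed path is locally $\pm W$ plus an $\alpha$-H\"older remainder, except on a few short intervals. No monotonicity of $y\mapsto y+\delta_2p(t,y)$ is assumed.

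Several ideas come from elsewhere. For deterministic $X$ and $p=p(t)$, the problem amounts to estimating a linear functional in Gaussian white noise. A logarithmic price for adaptation in that model was found by Lepski \cite{Lep}, and the general theory is due to Brown and Low \cite{BL} and Cai and Low \cite{CL}. Our lower bound uses their change-of-measure argument, and the quadrature of Section 3 is a variant of Lepski's rule. That theory does not cover adapted integrands, noise in the integrand, or noise depending on $W$. Corollary \ref{veto} is analogous to Bakushinskii's veto for inverse problems \cite{Bak}; see \cite{Bec,HJP} for statistical versions. The condition $\alpha+\varrho>1$ and the dyadic decomposition behind it are those of Young \cite{You}. We also use Burkholder's good-$\lambda$ method \cite{Bur}, and the splitting into a forward and a backward martingale from \cite{LZ,FPS}.

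Section 2 describes the model. Section 3 analyzes a clipped Riemann-Maruyama quadrature (Theorem \ref{clip}). Section 4 constructs quadratures that test the observed path (Theorem \ref{tested}). Section 5 gives the lower bound (Theorem \ref{lower}) and the main results.

\section{Preliminaries}
Let $W$ be a standard one-dimensional Wiener process with respect to a filtration $\{\Sigma_t\}_{t\geq0}$ satisfying the usual conditions. We take the time horizon to be $1$ and write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. Throughout,
\[
\varrho,\alpha,\beta\in(0,1],\qquad 2\leq r<q<\infty,\qquad L>0,\qquad \delta_1,\delta_2\in[0,1].
\]
We put $\gamma=\min\{\alpha,\beta/2\}$ and $1/r^*=1/r-1/q$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\varrho,\alpha,\beta,r,q,L$.

The following classes are those of \cite{KMP}. The class $F=F_L^{\varrho,r,q}$ consists of the progressively measurable processes $X$ such that, with $X^*=\sup_{t\in[0,1]}|X(t)|$,
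\[
\|X^*\|_q\leq L,\qquad \|X(t)-X(s)\|_r\leq L|t-s|^\varrho,\quad s,t\in[0,1].
\]
The admissible noisy versions of $X$ and $W$ are
\[
\tilde X(t)=X(t)+\delta_1p_X(t,X(t)),\qquad \tilde W(t)=W(t)+\delta_2p_W(t,W(t)),
\]
where $p_X$ is Borel measurable and
\[
|p_X(t,y)|\leq1+|y|,\qquad |p_W(t,x)-p_W(s,y)|\leq|t-s|^\alpha+|x-y|^\beta .
\]
An algorithm $\A$ is a Borel function of the values of $\tilde X$ and $\tilde W$ at finitely many fixed nodes. Its error is
\[
e^{(r)}(\A,\delta_1,\delta_2)=\sup_{X\in F}\ \sup_{p_X,\,p_W}\|\I(X,W)-\A(\tilde X,\tilde W)\|_r .
\]
The quantity to be determined is
\[
s_n(\delta_1,\delta_2)=\inf\bigl\{e^{(r)}(\A,\delta_1,\delta_2)\ \big|\ e^{(r)}(\A,0,0)\leq n^{-\varrho}\bigr\},\qquad n\in\mathbb{N}.
\]
The number of nodes is not restricted here. The algorithm may be designed for the given $\delta_1,\delta_2$, but the same function must be applied to exact and to noisy data.

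For $a\in(0,1]$ let $\Lambda_a=\sqrt{\log(3+\delta_2n^{1-a})}\geq1$, let $\theta_a=\varrho/(1-a)$ if $a<1$, and define
\[
\Psi_a=\begin{cases}
\delta_2^{\theta_a}\Lambda_a^{1-\theta_a},& a+\varrho<1,\\
\delta_2\log(2\Lambda_a/\delta_2),& a+\varrho=1,\\
\delta_2,& a+\varrho>1,
\end{cases}
\]
with $\Psi_a=0$ for $\delta_2=0$.

Let $Z=\tilde W-W$. When a dyadic step $h=2^{-l}$ is under consideration, we write $t_i=ih$ and $\Delta_iY=Y(t_{i+1})-Y(t_i)$, $0\leq i<1/h$. The Burkholder-Davis-Gundy and Minkowski inequalities give, for progressively measurable $H$,
\begin{equation}\label{BDG}
\Bigl\|\int_0^1H\rd W\Bigr\|_r\leq C\Bigl\|\Bigl(\int_0^1H^2\rd t\Bigr)^{1/2}\Bigr\|_r\leq C\sup_t\|H(t)\|_r .
\end{equation}
Since $|\Delta_iZ|\leq\delta_2(h^\alpha+|\Delta_iW|^\beta)$ and $\Delta_iW$ is independent of $\Sigma_{t_i}$, we have
\begin{equation}\label{crude}
\Bigl\|\sum_i\xi_i\Delta_iZ\Bigr\|_r\leq C\delta_2h^{\gamma-1}\max_i\|\xi_i\|_r
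\end{equation}
for $\Sigma_{t_i}$-measurable $\xi_i$.

\section{The clipped Riemann-Maruyama quadrature for noisy information}
Let $n=2^J$. For a process $Y$ put $Y_j(t)=Y(2^{-j}\lfloor2^jt\rfloor)$. For $0\leq j\leq J$ let $R_j=\sum_i\tilde X(t_i)\Delta_i\tilde W$ be the Riemann-Maruyama sum with step $2^{-j}$, and let
\[
V_j=\Bigl(\int_0^1(\tilde X_J-\tilde X_j)^2\rd t\Bigr)^{1/2},\qquad \lambda_j=8\sqrt{r(J-j)} .
\]
Denote by $\Pi_j$ the nearest-point projection of $\mathbb{R}$ onto $[R_j-\lambda_jV_j,R_j+\lambda_jV_j]$. The clipped quadrature is
\[
\A_n^C=\Pi_0\Pi_1\cdots\Pi_{J-1}(R_J).
\]
It takes $2n+1$ evaluations and $\mathcal{O}(n\log n)$ operations. The only parameter it uses is $r$.

\begin{theorem}\label{clip}
For all $n=2^J$ and $\delta_1,\delta_2\in[0,1]$,
\[
e^{(r)}(\A^C_n,\delta_1,\delta_2)\leq C\bigl(n^{-\varrho}+\delta_1\Lambda_\gamma+\Psi_\gamma\bigr).
\]
\end{theorem}
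\noindent{\bf Proof.} Put $S_j=\int_0^1\tilde X_j\rd W$ and $N_j=R_j-S_j$. We first show that, for every event $G$ and $0\leq k\leq J$,
\begin{equation}\label{oracle}
\|\one_G(\I(X,W)-\A_n^C)\|_r\leq C\sqrt{1+J-k}\,(2^{-k\varrho}+\delta_1)+\bigl\|\one_G\max_{j\leq k}|N_j|\bigr\|_r .
\end{equation}
The distance from $S_J$ to the $j$th interval is at most $|N_j|+O_j$, where $O_j=(|S_J-S_j|-\lambda_jV_j)_+$. The projection $\Pi$ onto an interval $I$ satisfies $|\Pi x-z|\leq\max\{|x-z|,\operatorname{dist}(z,I)\}$. After $\Pi_k$ has been applied, the current value lies in the $k$th interval. Hence
\begin{equation}\label{path}
|\A_n^C-S_J|\leq2\lambda_kV_k+\max_{j\leq k}|N_j|+\sum_{j<J}O_j .
\end{equation}
By \eqref{BDG}, $\|V_j\|_r\leq C(2^{-j\varrho}+\delta_1)$ and $\|S_J-\I(X,W)\|_r\leq C(n^{-\varrho}+\delta_1)$.

To bound $O_j$, consider the martingale $S(t)=\int_0^t(\tilde X_J-\tilde X_j)\rd W$, whose quadratic variation at time $1$ is $V_j^2$. Let $i\in\mathbb{Z}$, and suppose that $2^{i+1}<|S(1)|\leq2^{i+2}$ and $|S(1)|>\lambda_jV_j$. After $|S|$ first reaches $2^i$, the martingale moves by more than $2^i$, while its quadratic variation stays below $2^{2i+4}/\lambda_j^2$. By the exponential martingale inequality, this has probability at most $2\exp(-\lambda_j^2/32)\,\P(S^*\geq2^i)$. Multiplying by $2^{(i+2)r}$ and summing over $i$, we get
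\[
\|O_j\|_r\leq Ce^{-2(J-j)}\|S^*\|_r\leq Ce^{-2(J-j)}(2^{-j\varrho}+\delta_1).
\]
The sum over $j$ is at most $C(n^{-\varrho}+\delta_1)$, so \eqref{path} implies \eqref{oracle}.

Next, put $D_0=X(0)(Z(1)-Z(0))$ and, with step $2^{-l}$ for $l\geq1$,
\begin{equation}\label{Dl}
D_l=\sum_{i\ \mathrm{odd}}(X(t_i)-X(t_{i-1}))\Delta_iZ .
\end{equation}
Then $N_j=D_0+\dots+D_j+\sum_i(\tilde X-X)(t_i)\Delta_iZ$, where the last sum has step $2^{-j}$. By \eqref{crude},
\begin{equation}\label{maxN}
\bigl\|\max_{j\leq k}|N_j|\bigr\|_r\leq C\delta_2\sum_{l=0}^k(2^{-l\varrho}+\delta_1)2^{l(1-\gamma)} .
\end{equation}
Let $k\leq J$ be the largest integer with $\delta_22^{k(1-\gamma)}\leq\Lambda_\gamma$. Then $k\geq0$, and \eqref{maxN} is at most $C(\Psi_\gamma+\delta_1\Lambda_\gamma)$. If $k=J$, the result follows from \eqref{oracle}. If $k<J$, then $2^{(k+1)(1-\gamma)}>\Lambda_\gamma/\delta_2$. This gives $1+J-k\leq C\Lambda_\gamma^2$ and
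\[
\Lambda_\gamma2^{-k\varrho}\leq C\Lambda_\gamma(\delta_2/\Lambda_\gamma)^{\theta_\gamma}\leq C\Psi_\gamma ,
\]
and we again apply \eqref{oracle}. \ $\blacksquare$

\begin{remark}\label{RM}
The plain quadrature can diverge polynomially even if $p_W$ does not depend on time. Take
\[
p_W(t,y)=\tfrac12n^{-\beta/2}\sin(\sqrt n\,y),\qquad
X(t)=\tfrac L2n^{1-\varrho}\int_{(t-1/n)_+}^t\sin(\sqrt n\,W(u))\rd u .
\]
Both are admissible. For step $1/n$ we have $\E(\Delta_iZ\,|\,\Sigma_{t_i})=(e^{-1/2}-1)Z(t_i)$. Also, for $u\leq t$,
\[
\E\sin(\sqrt n\,W(u))\sin(\sqrt n\,W(t))=\tfrac12e^{-n(t-u)/2}(1-e^{-2nu}).
\]
Hence $|\E R_J|\geq c\,\delta_2n^{1-\varrho-\beta/2}$ for $n\geq2$ and $\delta_1=0$, whereas $\E\,\I(X,W)=0$.
\end{remark}

\section{Quadratures that test the noisy information}
In this section we remove the influence of $\beta$. The algorithms below depend on $\alpha,\beta,r,q$, but not on $\delta_1,\delta_2$.

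\begin{theorem}\label{tested}
For $n=2^J\geq4$ there are algorithms $\A_n^G$ and $\mathcal{B}_n$, each using at most $2n+1$ evaluations, such that the following holds for all $\delta_1,\delta_2\in[0,1]$.
\begin{itemize}
\item[(i)] Let $\alpha+\varrho\leq1$. Then $e^{(r)}(\A_n^G,0,0)\leq Cn^{-\varrho}$ and
\[
e^{(r)}(\A_n^G,0,\delta_2)\leq\begin{cases}C(\log n)^{(1-\theta_\alpha)/2},&\alpha+\varrho<1,\\ C\log\log n,&\alpha+\varrho=1.\end{cases}
\]
\item[(ii)] Let $\alpha+\varrho>1$, and let $\delta_1=0$ or $\alpha=1$. Then, for some $\kappa>0$ depending only on $\varrho,\alpha,\beta$,
\[
e^{(r)}(\mathcal{B}_n,\delta_1,\delta_2)\leq C(n^{-\kappa}+\delta_1+\delta_2^\kappa).
\]
\end{itemize}
\end{theorem}

Put $\phi(t,y)=y+\delta_2p_W(t,y)$, so that $\tilde W(t)=\phi(t,W(t))$ and
\begin{equation}\label{phi}
|\phi(t,x)-\phi(s,y)|\leq|t-s|^\alpha+2|x-y|^\beta\qquad\text{for }|x-y|\leq1 .
\end{equation}
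We write $\P_{s,x}$ for the law of a Wiener process started from $x$ at time $s$.

\subsection{The tests}
We fix, in this order, a large integer $A=A(\alpha,\beta)$, a large power of two $m$, and a small negative power of two $\eta_0$. Only finitely many conditions are imposed on them, and these appear in the proofs. Let $\eta_j=\eta_0^{A^j}$. Test number $j\geq1$ uses the quantities
\[
\eta=\eta_j,\quad \sigma=\eta^A,\quad \nu=\sigma^A,\quad M=\eta^{-3},\quad \tau=M\sigma^2,\quad \mu=M\sigma\sqrt{2/\pi},
\]
and the values of $\tilde W$ on the grid of step $\nu^A=\eta_{j+3}$. It consists of the following checks.

\emph{Variation check.} Divide $[0,1]$ into \emph{blocks} of length $\tau$. For each block let $Q$ be the sum of the absolute values of the $M$ increments of $\tilde W$ with step $\sigma^2$. The block raises an alarm if $|Q-\mu|>\eta\mu$.

\emph{Extremum check, made only if $\alpha>1/2$.} Divide each block into \emph{groups} of length $m\nu$, and each group into $m$ pieces of length $\nu$. On each piece take the maximum of $\tilde W$ over the grid of step $\nu^A$. The group raises an alarm if these $m$ maxima lie in an interval of length $4(m\nu)^\alpha$. It also raises an alarm if the $m$ minima do.

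An alarm is raised at the right endpoint of its block or group. Let $U_j$ be the time of the first alarm of test $j$, with $U_j=\infty$ if there is none. It is a stopping time.

\begin{lemma}\label{false}
If $\delta_2\leq\eta_{j+3}$, then $\P(U_j<\infty)^{1/r^*}\leq C\eta_{j+4}$.
\end{lemma}
\noindent{\bf Proof.} The following three statements hold outside an event whose probability decays faster than any power of $\eta$.
\begin{itemize}
\item The oscillation of $W$ on each block is at most $1$.
\item Its oscillation on each grid step of length $\nu^A$ is at most $\nu^{A/3}$.
\item On each block, the sum $Q$ computed from $W$ is within $\eta\mu/2$ of its mean $\mu$.
\end{itemize}
For the last one, Gaussian concentration bounds the failure probability per block by $2\exp(-1/(4\pi\eta))$.

Assume all three. Then $Z$ oscillates by at most $2\delta_2\leq2\nu^A$ on each block, so there is no variation alarm. An extremum alarm implies that the true maxima, or minima, of $W$ on the $m$ pieces of some group lie in an interval of length $5(m\nu)^\alpha$. Given the past, each of these extrema has a density bounded by $\nu^{-1/2}$. So this has probability at most $2\nu^{-1}(10m\nu^{\alpha-1/2})^{m-1}$. For $\alpha>1/2$ and large $m$, this is at most $C\eta^{A^4r^*}$. \ $\blacksquare$

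\subsection{Detection of irregular points}
Let $h\in(0,1]$ be dyadic. We call a point $(t,x)$ \emph{$h$-regular} if, for some sign $\varsigma\in\{-1,1\}$,
\begin{equation}\label{reg}
|\phi(t,y)-\phi(t,x)-\varsigma(y-x)|<30h^\alpha\qquad\text{whenever }|y-x|\leq\sqrt h .
\end{equation}
The other points are \emph{$h$-irregular}, and they form a closed set. If $(s,x)$ is $h$-irregular and $s+h\leq1$, then by \eqref{phi} for each sign $\varsigma$ there is a point $y_\varsigma$ with $|y_\varsigma-x|\leq\sqrt h$ and
\begin{equation}\label{irr}
|\phi(t,y_\varsigma)-\phi(t,x)-\varsigma(y_\varsigma-x)|\geq28h^\alpha\qquad\text{for all }t\in[s,s+h].
\end{equation}
Let $j(h)$ be the smallest $j\geq2$ with $\eta_{j-2}\leq h$, and put
\[
U(h)=\sup_{j\geq j(h)}U_j .
\]
We shall show that the path meets few $h$-irregular points before time $U(h)$. In the next three lemmas, $I=[x-2\sqrt h,x+2\sqrt h]$.

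\begin{lemma}\label{hit}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\ell>0$ and $D\geq1$. Consider at least $h/(8\ell)$ distinct intervals $[s_k,s_k+\ell]\subset[s+h/2,s+h]$ with $s_k\in\ell\mathbb{Z}$. Let $E_k$ be an event determined by the path on the $k$th interval, such that
\[
\int_I\P_{s_k,z}(E_k)\rd z\geq D\ell/\sqrt h .
\]
Then, with $\P_{s,x}$-probability at least $c_0$, at least $c_0D$ of the events $E_k$ occur.
\end{lemma}
\noindent{\bf Proof.} Restricting $W(s_k)$ to a suitable subset of $I$, we may assume that the integral equals $D\ell/\sqrt h$ and that $\P_{s_k,z}(E_k)=0$ for $z\notin I$. Let $K$ count the events that occur. The density of $W(s_k)$ on $I$ is at least $c/\sqrt h$, so $\E K\geq c_1D$ with an absolute constant $c_1>0$.

If $s_{k'}-s_k=(i+1)\ell$ with $i\geq1$, the conditional probability of $E_{k'}$ given the path up to time $s_k+\ell$ is at most $D\ell/\sqrt{hi\ell}$. The sum of these bounds over $i\leq h/\ell$ is at most $2D$. Thus $\E K^2\leq(3+4D)\E K\leq7D\,\E K$. The Paley-Zygmund inequality gives $\P_{s,x}(K\geq c_1D/2)\geq c_1/28$. \ $\blacksquare$

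\begin{lemma}\label{small}
Let $\alpha\leq1/2$, let $(s,x)$ be $h$-irregular, and let $s+h\leq1$. With $\P_{s,x}$-probability at least $c_0$, every test $j\geq j(h)$ has an alarm from a block contained in $[s,s+h]$.
\end{lemma}
\noindent{\bf Proof.} Put $\ell=\eta_{j(h)-1}$, so that $h\geq\ell^{1/A}$. Fix an interval $[s_k,s_k+\ell]\subset[s+h/2,s+h]$ with $s_k\in\ell\mathbb{Z}$. For each test $j\geq j(h)$ it is a union of blocks, and that test has $\sigma\leq\ell^{A^2}$. Let $E_k$ be the event that each of these tests has an alarm from a block in this interval. We verify the hypothesis of Lemma \ref{hit} with $D=1$.

For a function $\psi$ and a dyadic $\sigma\leq\ell$ put
\[
H_\sigma(\psi)=\sigma\sqrt{\pi/2}\,\sum_i\operatorname{sgn}(\Delta_iW)\bigl(\psi(t_{i+1},W(t_{i+1}))-\psi(t_i,W(t_i))\bigr),
\]
where the sum runs over the steps of length $\sigma^2$ in our interval. If a test has no alarm in the interval, then $|H_\sigma(\phi)|\leq2\ell$ for its value of $\sigma$.

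Let $u<v$ be the points $x,y_1$ in increasing order. By \eqref{irr} and continuity, $\phi(t,v)-\phi(t,u)$ has constant sign on $[s,s+h]$ and modulus at least $27\sqrt h$. Let $\Omega_0$ be the event that $|W(t)-W(s_k)|\leq\ell^{1/3}$ throughout the interval. It has probability at least $1/2$. Consider the measure
\[
\mathbf{P}=\int_u^v\P_{s_k,z}(\,\cdot\,\cap\Omega_0)\rd z ,
\]
whose mass is at most $\sqrt h$, and write $\|\cdot\|$ for the norm of $L^2(\mathbf{P})$.

For bounded $\psi$ we have
\begin{equation}\label{fb}
\|H_\sigma(\psi)\|\leq C\sqrt\ell\,\sup|\psi| .
\end{equation}
Indeed, we may set $\psi(t,y)=0$ for $y\notin[u-1,v+1]$, and then enlarge $\mathbf{P}$ to $\int_{\mathbb{R}}\P_{s_k,z}\rd z$. Under this measure each $W(t_i)$ has Lebesgue distribution, and the terms $\operatorname{sgn}(\Delta_iW)\psi(t_i,W(t_i))$ are orthogonal. The measure is invariant under time reversal, so the terms $\operatorname{sgn}(\Delta_iW)\psi(t_{i+1},W(t_{i+1}))$ are orthogonal too. Each of the two sums has $\ell/\sigma^2$ terms, which gives \eqref{fb}.

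Extend $\phi$ to be constant in time on either side of $[0,1]$, and mollify it in both variables at scale $\epsilon\leq1$. The result $\phi_\epsilon$ satisfies $|\phi-\phi_\epsilon|\leq C\epsilon^\gamma$. Its first and second derivatives are bounded by $C\epsilon^{-1}$ and $C\epsilon^{-2}$. Put
\[
B_\epsilon=\int_{s_k}^{s_k+\ell}\partial_y\phi_\epsilon(t,W(t))\rd t .
\]
By Taylor's formula, $H_\sigma(\phi_\epsilon)$ equals $\sigma\sqrt{\pi/2}\sum_i\partial_y\phi_\epsilon(t_i,W(t_i))|\Delta_iW|$ up to a term of norm at most $C\sigma\epsilon^{-2}$. Replacing $|\Delta_iW|$ by its mean changes this by a martingale of norm at most $C\sigma\epsilon^{-1}$. What remains is a Riemann sum within $C\sigma\epsilon^{-2}$ of $B_\epsilon$ in norm. Together with \eqref{fb}, this yields
\[
\|H_\sigma(\phi)-B_\epsilon\|\leq C(\sqrt\ell\,\epsilon^\gamma+\sigma\epsilon^{-2}).
\]
Apply this with $\epsilon=\sigma^{1/3}$, both to $\sigma$ and to any smaller dyadic value. We see that $H_\sigma(\phi)$ has a limit $B$ as $\sigma\to0$, and that
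\begin{equation}\label{limit}
\|H_\sigma(\phi)-B\|\leq C\sigma^{\gamma/3},\qquad \|B-B_\epsilon\|\leq C\sqrt\ell\,\epsilon^\gamma .
\end{equation}
Since $|B_\epsilon|\leq C\ell/\epsilon$, the choice $\epsilon=\ell^{1/4}$ gives $\|B\|^2\leq C\ell^{1+\gamma/2}$.

Write $W(t)=z+w(t)$ with $w(s_k)=0$. Integrating $B_\epsilon$ over $z$ and letting $\epsilon\to0$, we obtain
\[
\Bigl|\int B\rd\mathbf{P}\Bigr|=\Bigl|\E\,\one_{\Omega_0}\int_{s_k}^{s_k+\ell}\bigl(\phi(t,v+w(t))-\phi(t,u+w(t))\bigr)\rd t\Bigr|\geq13\sqrt h\,\ell ,
\]
because $4\ell^{\beta/3}\leq\sqrt h$. The set $\{|B|\leq3\ell\}$ contributes at most $3\sqrt h\,\ell$ to this integral. Hence, by the Cauchy-Schwarz inequality,
\[
\mathbf{P}(|B|>3\ell)\geq c\,h\,\ell^{1-\gamma/2}\geq2\ell/\sqrt h .
\]
By \eqref{limit}, the measure of the set where $|H_\sigma(\phi)-B|>\ell$ for some dyadic $\sigma\leq\ell^{A^2}$ is at most $C\ell^{2\gamma A^2/3-2}\leq\ell$. Outside that set, $|B|>3\ell$ implies $E_k$. Thus $\mathbf{P}(E_k)\geq\ell/\sqrt h$, as required. \ $\blacksquare$

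\begin{lemma}\label{large}
Let $\alpha>1/2$, let $(s,x)$ be $h$-irregular, and let $s+h\leq1$ and $j\geq1$.
\begin{itemize}
\item[(a)] Suppose $\eta_j\leq h$. With $\P_{s,x}$-probability at least $c_0$, test $j$ has an alarm from a block or group contained in $[s,s+h]$.
\item[(b)] Suppose $\eta_{j-1}\leq h$, and put $h'=\eta_j$. With $\P_{s,x}$-probability at least $c_0$, the point $(t,W(t))$ is $h'$-irregular for at least $5/c_0$ times $t\in h'\mathbb{Z}\cap(s,s+h)$.
\end{itemize}
\end{lemma}
\noindent{\bf Proof.} (a) Put $b=\eta\sigma$ and $d=M\sigma/\eta$. For large $A$ and small $\eta_0$,
\begin{equation}\label{scales}
\tau^\alpha\leq b/4,\qquad 2\nu^{\beta/2}\leq b/2,\qquad d^\beta\leq\eta^5,\qquad \sigma^{2\alpha}\leq\eta^5,\qquad 3\nu^{A\beta/3}\leq\nu .
\end{equation}
There are at least $h/(4\tau)$ blocks in $[s+h/2,s+h]$. For such a block, with left endpoint $s_k$, put $\psi=\phi(s_k,\cdot)$. Call the block \emph{folded} if, for some $y'<y''<y'''$ in $I$,
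\begin{equation}\label{fold}
\psi(y'')>\max\{\psi(y'),\psi(y''')\}+b,
\end{equation}
or if the same holds for $-\psi$.

\emph{Folded blocks.} Suppose that \eqref{fold} holds; the case of $-\psi$ is symmetric. Let $t$ be the left endpoint of a group in this block. By \eqref{scales}, $\phi(t,\cdot)$ satisfies \eqref{fold} with $b/2$ in place of $b$. A point $y_0$ at which it attains its maximum over $[y',y''']$ is therefore more than $\sqrt\nu$ away from $y'$ and $y'''$.

Start the path at time $t$ from $z$, where $|z-y_0|\leq\sqrt\nu/2$. By scaling, with probability at least some $c(m)>0$ it stays within $\sqrt\nu$ of $y_0$ during the group and visits $y_0$ in every piece. The $m$ true maxima of $\tilde W$ are then within $(m\nu)^\alpha$ of $\phi(t,y_0)$. Outside an event of probability at most $c(m)/2$, the oscillation of $W$ on each grid step is at most $\nu^{A/3}$. The grid maxima then differ from the true maxima by at most $\nu$, and the group raises an alarm. Consequently,
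\begin{equation}\label{g1}
\int_I\P_{t,z}(\text{the group raises an alarm})\rd z\geq c(m)\sqrt\nu/2\geq m\nu/\sqrt h .
\end{equation}

\emph{Other blocks.} Here there is a sign $\varsigma$ such that
\begin{equation}\label{mono}
\varsigma(\psi(y')-\psi(y))\geq-2b\qquad\text{for all }y<y'\text{ in }I .
\end{equation}
To see this, let $a$ be the left endpoint of $I$ and suppose, by symmetry, that $\psi(a)$ does not exceed the value at the right endpoint. As the block is not folded, $\psi(y')\geq\psi(a)-b$ and $\psi(y)\leq\max\{\psi(a),\psi(y')\}+b$. This gives \eqref{mono} with $\varsigma=1$.

Let $u<v$ be the points $x,y_\varsigma$ in increasing order. By \eqref{irr},
\begin{equation}\label{gap}
|\varsigma(\psi(v)-\psi(u))-(v-u)|\geq28\eta .
\end{equation}
Write the values of $W$ at the $M+1$ nodes of the block as $z+w_i$, with $w_0=0$, and put $Q_0=\sum_i|w_{i+1}-w_i|$. With probability at least $1/2$ we have $|Q_0-\mu|\leq\eta\mu$ and $|w_{i+1}-w_i|\leq\sigma/\eta$ for all $i$. Fix such increments, and regard $Q$ as a function of $z\in[u,v]$. Then $|w_i|\leq d\leq\sqrt h$, so $z+w_i\in I$. Also $Q(z)\leq1$ by \eqref{phi} and \eqref{scales}.

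By \eqref{scales} and \eqref{mono}, the $i$th term of $Q(z)$ differs by at most $5b$ from
\[
\varsigma\operatorname{sgn}(w_{i+1}-w_i)\bigl(\psi(z+w_{i+1})-\psi(z+w_i)\bigr).
\]
On $[-d,d]$, the derivative of $w\mapsto\int_u^v\psi(z+w)\rd z$ is within $4\eta$ of $\psi(v)-\psi(u)$. Using \eqref{gap}, $v-u\leq1$ and $Q_0\geq\mu/2$, we obtain
\[
\Bigl|\int_u^v(Q(z)-\mu)\rd z\Bigr|\geq24\eta Q_0-5Mb-|Q_0-\mu|\geq(12-7-1)\eta\mu=4\eta\mu .
\]
The integrand has modulus at most $\eta\mu$ where there is no alarm, and at most $1$ elsewhere. So the set of $z$ producing an alarm has measure at least $3\eta\mu$. Averaging over the increments gives
\begin{equation}\label{g2}
\int_I\P_{s_k,z}(\text{the block raises an alarm})\rd z\geq\eta\mu\geq\tau/\sqrt h .
\end{equation}

If at least half of the blocks are folded, apply Lemma \ref{hit} to their groups, with $\ell=m\nu$, $D=1$ and \eqref{g1}. Otherwise apply it to the blocks that are not folded, with $\ell=\tau$, $D=1$ and \eqref{g2}.

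(b) Fix $t\in[s,s+h]$. We claim that $I$ contains an interval of length $\sqrt{h'}/2$ on which $(t,z)$ is $h'$-irregular. If not, we can choose a chain of $h'$-regular points that spans $[x-\sqrt h,x+\sqrt h]$ and has gaps between $\sqrt{h'}/2$ and $\sqrt{h'}$. Neighbouring points have the same sign $\varsigma$ in \eqref{reg}, since $60(h')^\alpha<\sqrt{h'}$. Hence $\phi(t,y)-\varsigma y$ oscillates by at most $C(h')^{\alpha-1/2}<h^\alpha$ on that interval, which contradicts \eqref{irr}.

Now apply Lemma \ref{hit} with $\ell=h'$, $D=5/c_0^2$, and $E_k$ the event that $(s_k,W(s_k))$ is $h'$-irregular. Its hypothesis holds because $\sqrt{h'}/2\geq Dh'/\sqrt h$. \ $\blacksquare$

\begin{proposition}\label{rigid}
For every dyadic $h\in(0,1]$ there are $\Sigma_{t_i}$-measurable signs $\varsigma_i$ and a decomposition
\[
\Delta_i\tilde W=\varsigma_i\Delta_iW+\zeta_i+\zeta_i'
\]
such that, for every $p\in[1,\infty)$,
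\[
|\zeta_i|\leq Ch^\alpha\Bigl(1+\frac{|\Delta_iW|^2}{h}\Bigr),\qquad
\Bigl\|\sum_{i:\ t_i<U(h)+h}|\zeta_i'|\Bigr\|_p\leq C_p\,h^{\gamma/2}.
\]
The constants do not depend on $h$, $\delta_2$ or $p_W$.
\end{proposition}
\noindent{\bf Proof.} Let $T_1^h$ be the first time in $[0,1]$ at which $(t,W(t))$ is $h$-irregular. Let $T^h_{l+1}$ be the first such time in $[T_l^h+h,1]$, with $\inf\emptyset=\infty$. We claim that
\begin{equation}\label{tail}
\P(T^h_{l+1}<U(h))\leq Ce^{-cl},\qquad l\geq1 .
\end{equation}
If $T_{l+1}^h<\infty$, the intervals $[T_k^h,T_k^h+h]$, $k\leq l$, do not overlap and are contained in $[0,T_{l+1}^h]$. By the strong Markov property, Lemmas \ref{small} and \ref{large} apply successively to each of them. For $\alpha\leq1/2$, Lemma \ref{small} gives \eqref{tail} with the bound $(1-c_0)^l$.

Let $\alpha>1/2$. In the same way, Lemma \ref{large}(a) gives
\begin{equation}\label{t1}
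\P(T^h_{l+1}<U_j)\leq(1-c_0)^l\qquad\text{if }\eta_j\leq h .
\end{equation}
Suppose that the event of Lemma \ref{large}(b) occurs on at least $c_0l/2$ of the $l$ intervals. Then there are more than $2l$ times in $h'\mathbb{Z}$ before $T_{l+1}^h$ at which the path is $h'$-irregular, and so $T_{2l+1}^{h'}\leq T_{l+1}^h$. The Azuma-Hoeffding inequality therefore gives
\begin{equation}\label{t2}
\P(T^h_{l+1}<T^{h'}_{2l+1})\leq e^{-cl}\qquad\text{if }h'=\eta_j,\ \ \eta_{j-1}\leq h .
\end{equation}
Apply \eqref{t1} and \eqref{t2} along the scales $h_0=h$ and $h_k=\eta_{j(h)+k-1}$, $k\geq1$. Outside an event of probability at most $\sum_{k\geq0}2\exp(-c2^kl)$, we have
\[
T^h_{l+1}\geq T^{h_k}_{2^kl+1}\geq U_{j(h)+k-1}\qquad\text{for all }k\geq1 .
\]
This proves \eqref{tail}.

Call an index $i$ \emph{bad} if $(t,W(t))$ is $h$-irregular for some $t\in[t_i,t_{i+1}]$. Every such time lies in one of the intervals $[T_l^h,T_l^h+h)$. So the number $K$ of bad indices with $t_i<U(h)+h$ is at most $2+3\,\#\{l:T_l^h<U(h)\}$. By \eqref{tail}, every moment of $K$ is bounded uniformly in $h$.

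Set $\varsigma_i=1$ if \eqref{reg} holds at $(t_i,W(t_i))$ with the sign $1$, and $\varsigma_i=-1$ otherwise. Assign the difference $\Delta_i\tilde W-\varsigma_i\Delta_iW$ to $\zeta_i'$ if $i$ is bad and to $\zeta_i$ if it is not, and let the other term be zero. We have $\|\zeta_i'\|_p\leq C_ph^\gamma$ for all $p$. Using a moment of order at least $2/\gamma$, we get $\|\max_i|\zeta_i'|\|_p\leq C_ph^{\gamma/2}$. Together with the moments of $K$, this gives the second estimate.

Suppose that $i$ is not bad. Every $z$ between $W(t_i)$ and $W(t_{i+1})$ is visited during $[t_i,t_{i+1}]$. By \eqref{reg} and \eqref{phi}, there is a sign $\varsigma(z)$ with
\[
|\phi(t_i,y)-\phi(t_i,z)-\varsigma(z)(y-z)|\leq32h^\alpha\qquad\text{for }|y-z|\leq\sqrt h ,
\]
and we may take $\varsigma(W(t_i))=\varsigma_i$. For two such points with $|z-z'|=\sqrt h$, it follows that $|\varsigma(z)-\varsigma(z')|\sqrt h\leq64h^\alpha$. Pass from $W(t_i)$ to $W(t_{i+1})$ in $k=\lfloor|\Delta_iW|/\sqrt h\rfloor$ steps of length $\sqrt h$ and one shorter step. Adding the errors, and $h^\alpha$ for the change of time, we get $|\zeta_i|\leq Ch^\alpha(1+k)^2$. \ $\blacksquare$

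\subsection{Proof of Theorem \ref{tested}}
Let $h=2^{-l}$, $l\geq1$. Let $D_l^\chi$ be the sum \eqref{Dl} with its $i$th term multiplied by a $\Sigma_{t_i}$-measurable $\chi_i\in\{0,1\}$, where $\chi_i=0$ if $t_i\geq U(h)+h$. Then
\begin{equation}\label{level}
\|D_l^\chi\|_r\leq C\min\bigl\{\delta_2h^{-1},\ h^{\alpha+\varrho-1}+h^{\gamma/2}\bigr\}.
\end{equation}
The first bound follows from \eqref{crude}. For the second, substitute $\Delta_iZ=(\varsigma_i-1)\Delta_iW+\zeta_i+\zeta_i'$. The first terms contribute at most $Ch^\varrho$, by \eqref{BDG}. The terms $\zeta_i$ contribute at most $Ch^{\alpha+\varrho-1}$, by the independence of $\Delta_iW$ and $\Sigma_{t_i}$. The terms $\zeta_i'$ contribute at most $C\|X^*\|_qh^{\gamma/2}$, by H\"older's inequality and Proposition \ref{rigid} with $p=r^*$.

For $n<1/\eta_5$ let both algorithms return zero. Otherwise let $j_n\geq2$ be the largest $j$ with $\eta_{j+3}\geq1/n$. Tests $1,\dots,j_n$ use only the grid of step $1/n$, and $\eta_{j_n+4}<1/n$.

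(i) Define
\[
G=\{U_{j_n}=\infty\},\qquad \A_n^G=\one_G\,\A_n^C .
\]
For exact information, Theorem \ref{clip} and Lemma \ref{false} bound the error by
\[
Cn^{-\varrho}+\|\I(X,W)\|_q\,\P(G^c)^{1/r^*}\leq Cn^{-\varrho}.
\]
Now let $\delta_1=0$ and $\delta_2\in[0,1]$. The event $G^c$ contributes at most $\|\I(X,W)\|_r\leq C$. On $G$ we have $U(h)=\infty$ for all $h\geq\eta_{j_n-2}$, and $\eta_{j_n-2}\leq n^{-A^{-6}}$. Let $k$ be the largest integer with $2^{k(1-\alpha)}\leq\sqrt J$. Apart from finitely many $n$, which are covered by Theorem \ref{clip}, we have $2^{-k}\geq\eta_{j_n-2}$. On $G$ we then have $D_l=D_l^\chi$ for $1\leq l\leq k$, with $\chi_i=\one\{t_i<U(h)+h\}$. By \eqref{oracle} and \eqref{level}, the error is at most
\[
C\Bigl(1+\sqrt J\,2^{-k\varrho}+\sum_{l=1}^k2^{l(1-\alpha-\varrho)}\Bigr).
\]
This is $\mathcal{O}(J^{(1-\theta_\alpha)/2})$ if $\alpha+\varrho<1$, and $\mathcal{O}(\log J)$ if $\alpha+\varrho=1$.

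(ii) Here we let the alarms control the step size. Put
\[
U^n(h)=\max\{U_j\ |\ j(h)\leq j\leq j_n\}\leq U(h),
\]
with $\max\emptyset=0$. This is a stopping time, and it is nondecreasing in $h$. Starting from $[0,1]$, bisect a dyadic interval $[a,a+2h]$ if and only if $a<U^n(h)$. By monotonicity, if this condition holds for an interval, it holds for all dyadic intervals containing it. We obtain a partition $0=a_0<a_1<\dots$ of $[0,1]$, contained in the grid of step $1/n$. Its points are stopping times, and $a_{k+1}$ is known at time $a_k$. Define
\[
\mathcal{B}_n=\sum_k\tilde X(a_k)\bigl(\tilde W(a_{k+1})-\tilde W(a_k)\bigr).
\]
Let $a(t)$ be the last partition point not exceeding $t$. Then $\mathcal{B}_n-\I(X,W)=Y_1+Y_2+Y_3$, where
\begin{gather*}
Y_1=\int_0^1\bigl(X(a(t))-X(t)\bigr)\rd W(t),\qquad Y_2=\sum_kX(a_k)\bigl(Z(a_{k+1})-Z(a_k)\bigr),\\
Y_3=\sum_k(\tilde X-X)(a_k)\bigl(\tilde W(a_{k+1})-\tilde W(a_k)\bigr).
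\end{gather*}

Put $\epsilon=\max\{\delta_2,1/n\}$. We show that $\|Y_1\|_r\leq C\epsilon^{\varrho A^{-6}}$. This is trivial if $\epsilon>\eta_5$. Otherwise let $j$ be the largest index with $\eta_{j+3}\geq\epsilon$, so that $2\leq j\leq j_n$. If $U_j=\infty$, all intervals of the partition have length at most $\eta_{j-2}\leq\epsilon^{A^{-6}}$. With the step processes $X_l$ of Section 3, we therefore have
\[
|X(a(t))-X(t)|\leq\sum_{l:\ 2^{-l}\leq\eta_{j-2}}|X_l(t)-X(t)|+2X^*\one\{U_j<\infty\}.
\]
The bound on $Y_1$ follows from \eqref{BDG}, H\"older's inequality and Lemma \ref{false}.

Each bisection adds one term of \eqref{Dl} to the sum $Y_2$. Hence $Y_2=D_0+\sum_{l\geq1}D_l^\chi$, with $\chi_i=\one\{t_{i-1}<U^n(h)\}$. Use the first bound in \eqref{level} for $h\geq\sqrt{\delta_2}$ and the second for smaller $h$. This gives
\[
\|Y_2\|_r\leq C\delta_2^{\kappa_0/2},\qquad \kappa_0=\min\{\alpha+\varrho-1,\gamma/2\}>0 .
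\]

If $\delta_1=0$, then $Y_3=0$. Let $\alpha=1$. The weights in $Y_3$ are bounded by $\delta_1(1+X^*)$. Decompose the increment over each interval of the partition by Proposition \ref{rigid}, applied with $h$ equal to the length of that interval. The terms $\varsigma_i\Delta_iW$ form an It\^o integral of norm at most $C\delta_1$. The sum of the $|\zeta_i|$ is at most
\[
C\Bigl(1+\sum_k\bigl(W(a_{k+1})-W(a_k)\bigr)^2\Bigr),
\]
which is bounded in $L^{r^*}$ by Burkholder's inequality. An interval of length $h$ in the partition has its left endpoint below $U(h)+h$, since it is either $[0,1]$ or half of a bisected interval. So the sum of the $|\zeta_i'|$ has $L^{r^*}$ norm at most $C\sum_l2^{-l\gamma/2}\leq C$. H\"older's inequality gives $\|Y_3\|_r\leq C\delta_1$.

This proves (ii) with $\kappa=\min\{\varrho A^{-6},\kappa_0/2\}$. \ $\blacksquare$

\section{Lower bounds and optimality}
The lower bound uses only deterministic disturbances of $W$.

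\begin{lemma}\label{shift}
Let $e^{(r)}(\A,0,0)\leq n^{-\varrho}$ and $K\geq1$. Let $f:[0,1]\to[-L,L]$ vanish on $[0,1/2]$ and have $\varrho$-H\"older constant at most $KL$. Let $g\in C^1[0,1]$, $g(0)=0$, have $\alpha$-H\"older constant at most $\delta_2$. If $K=1$ or $\sup|f|\leq\delta_1$, then
\[
e^{(r)}(\A,\delta_1,\delta_2)\geq\int_0^1fg'\rd t-Kn^{-\varrho}\exp\Bigl(\frac12\int_0^1(g')^2\rd t\Bigr).
\]
\end{lemma}
\noindent{\bf Proof.} Put $\Gamma(W)=\A(f,W)-\int_0^1f\rd W$. Choose an interval $(a,b)\subset(0,1/2)$ containing no node of $\A$. Let $E$ be an event of probability $K^{-r}$ determined by $2W((a+b)/2)-W(a)-W(b)$. It belongs to $\Sigma_{1/2}$ and is independent of $\Gamma(W)$. The process $\one_Ef$ lies in $F$. Applying the accuracy assumption to it, we get $K^{-1}\|\Gamma(W)\|_r\leq n^{-\varrho}$.

The Cameron-Martin theorem and the Cauchy-Schwarz inequality give
\[
\E\Bigl|\A(f,W+g)-\int_0^1f\rd W-\int_0^1fg'\rd t\Bigr|\leq Kn^{-\varrho}\exp\Bigl(\frac12\int_0^1(g')^2\rd t\Bigr).
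\]
So $\E\A(f,W+g)$ is at least the asserted lower bound. The pair $(f,W+g)$ is admissible noisy information about $X=f$ if $K=1$, and about $X=0$ if $\sup|f|\leq\delta_1$. In both cases $\E\,\I(X,W)=0$. \ $\blacksquare$

\begin{theorem}\label{lower}
For all $n\in\mathbb{N}$ and $\delta_1,\delta_2\in[0,1]$,
\[
n^{-\varrho}+s_n(\delta_1,\delta_2)\geq c\,(\delta_1\Lambda_\alpha+\Psi_\alpha).
\]
\end{theorem}
\noindent{\bf Proof.} Denote the left-hand side by $\mathcal{E}$. The functions $w_l(t)=\sin(2^l\pi t)\one_{[1/2,1]}(t)$, $l\geq2$, are orthogonal in $L^2[0,1]$ and have squared norm $1/4$. For a finite set $\mathcal{J}$ of indices and $\epsilon>0$ put
\begin{equation}\label{fg}
f=\epsilon L\sum_{l\in\mathcal{J}}2^{-l\varrho}w_l,\qquad g'=\epsilon\delta_2\sum_{l\in\mathcal{J}}2^{l(1-\alpha)}w_l,\qquad g(0)=0 .
\end{equation}
Suppose that $\mathcal{J}$ has one element, or that $\alpha,\varrho<1$. By the usual H\"older estimate for lacunary trigonometric sums, $f$ and $g$ satisfy the assumptions of Lemma \ref{shift} with $K=1$, provided $\epsilon$ is below a constant independent of $\mathcal{J}$. Moreover,
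\[
\int_0^1fg'\rd t=\frac{\epsilon^2L\delta_2}{4}\sum_{l\in\mathcal{J}}2^{l(1-\alpha-\varrho)} .
\]

The choice $\mathcal{J}=\{2\}$ gives $\mathcal{E}\geq c\delta_2$. The constant integrands $\pm\min\{L,\delta_1\}$ can both be observed as zero, so $\mathcal{E}\geq c\delta_1$. This settles the cases $\alpha=1$ and $\delta_2=0$.

Let $\alpha<1$ and $\delta_2>0$. Write $\Lambda=\Lambda_\alpha$, $\theta=\theta_\alpha$ and $x=\delta_2n^{1-\alpha}$, so that $x^\theta n^{-\varrho}=\delta_2^\theta$. Let $k\geq2$ be the smallest integer with $\delta_22^{k(1-\alpha)}\geq\Lambda$. Then $\delta_22^{k(1-\alpha)}\leq4\Lambda$. For $\mathcal{J}\subset\{2,\dots,k\}$ we have $\int_0^1(g')^2\rd t\leq C\epsilon^2\Lambda^2$. We fix $\epsilon$ so small that
\[
\exp\Bigl(\frac12\int_0^1(g')^2\rd t\Bigr)\leq(3+x)^{\theta/2}.
\]

Take $\mathcal{J}=\{k\}$ if $\alpha+\varrho<1$, and $\mathcal{J}=\{2,\dots,k\}$ if $\alpha+\varrho=1$. In both cases Lemma \ref{shift} gives
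\[
s_n(\delta_1,\delta_2)\geq c\Psi_\alpha-(3+x)^{\theta/2}n^{-\varrho}.
\]
Here $\Psi_\alpha\geq cx^\theta n^{-\varrho}$. Also, for every $\epsilon'>0$ we have $(3+x)^{\theta/2}\leq\epsilon'x^\theta+C(\epsilon')$. Hence $\mathcal{E}\geq c\Psi_\alpha$. For $\alpha+\varrho>1$ this bound has already been shown. In all three cases it implies $\mathcal{E}\geq c\delta_2^\theta$.

It remains to prove that $\mathcal{E}\geq c\delta_1\Lambda$. We may assume $x\geq1$, since otherwise $\Lambda$ is bounded. Take $g$ from \eqref{fg} with $\mathcal{J}=\{k\}$, and take $f=\min\{L,\delta_1\}w_k$. Lemma \ref{shift} applies with $K=1+C\delta_12^{k\varrho}$. Since $2^{k\varrho}n^{-\varrho}\leq C(\Lambda/x)^\theta$ and $\Lambda\leq C\sqrt x$, it gives
\[
s_n(\delta_1,\delta_2)\geq c\delta_1\Lambda-Cx^{\theta/2}\bigl(n^{-\varrho}+\delta_1(\Lambda/x)^\theta\bigr)\geq c\delta_1\Lambda-C(\delta_2^\theta+\delta_1).
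\]
The subtracted terms are at most $C\mathcal{E}$. \ $\blacksquare$

\medskip
Combining the upper and lower bounds, we obtain our main result.

\begin{theorem}\label{main}
Let $\varrho,\alpha,\beta\in(0,1]$, $2\leq r<q<\infty$ and $L>0$.
\begin{itemize}
\item[(i)] Fix $\delta_1\in[0,1]$ and $\delta_2\in(0,1]$. As $n\to\infty$,
\[
s_n(\delta_1,\delta_2)=\begin{cases}
\Theta\bigl(\sqrt{\log n}\bigr),&\delta_1>0,\ \alpha<1,\\
\Theta\bigl((\log n)^{\frac{1-\alpha-\varrho}{2(1-\alpha)}}\bigr),&\delta_1=0,\ \alpha+\varrho<1,\\
\Theta(\log\log n),&\delta_1=0,\ \alpha+\varrho=1,\\
\Theta(1),&\text{otherwise},
\end{cases}
\]
where the constants may also depend on $\delta_1,\delta_2$. In the first three cases the order is attained with $\mathcal{O}(n)$ evaluations. In the last case $s_n(\delta_1,\delta_2)\leq C(\delta_1+\delta_2^\kappa)$ for all $n$.
\item[(ii)] If $\alpha\leq\beta/2$, then
\[
n^{-\varrho}+s_n(\delta_1,\delta_2)=\Theta\bigl(n^{-\varrho}+\delta_1\Lambda_\alpha+\Psi_\alpha\bigr),
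\]
uniformly in $n\in\mathbb{N}$ and $\delta_1,\delta_2\in[0,1]$. The order is attained by the clipped quadrature with $\mathcal{O}(n)$ evaluations.
\end{itemize}
\end{theorem}
\noindent{\bf Proof.} All lower bounds follow from Theorem \ref{lower}. Let $N$ be the smallest power of two above a sufficiently large constant multiple of $n$. Then $\A_N^C$ has error at most $n^{-\varrho}$ for exact information, and so has $\A_N^G$ if $\alpha+\varrho\leq1$. Replacing $n$ by $N$ changes $\Lambda_\gamma$ and $\Psi_\gamma$ by bounded factors.

Theorem \ref{clip} now gives (ii), where $\gamma=\alpha$, and also the first case of (i). Theorem \ref{tested}(i) gives the second and third cases. In the last case, either $\alpha=1$, or $\delta_1=0$ and $\alpha+\varrho>1$. We then apply Theorem \ref{tested}(ii) to $\mathcal{B}_N$ and let $N\to\infty$. \ $\blacksquare$

\begin{corollary}\label{veto}
Under the assumptions of Theorem \ref{main}, consider sequences of algorithms $\A_n$ that do not depend on $\delta_1,\delta_2$.
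\begin{itemize}
\item[(i)] A sequence with $e^{(r)}(\A_n,\delta_1,\delta_2)\to0$ as $(1/n,\delta_1,\delta_2)\to(0,0,0)$ exists if and only if $\alpha=1$.
\item[(ii)] A sequence with $e^{(r)}(\A_n,0,\delta_2)\to0$ as $(1/n,\delta_2)\to(0,0)$ exists if and only if $\alpha+\varrho>1$.
\end{itemize}
\end{corollary}
\noindent{\bf Proof.} Sufficiency follows from Theorem \ref{tested}(ii). Conversely, either property implies $e^{(r)}(\A_n,0,0)\to0$. Hence $e^{(r)}(\A_n,\delta_1,\delta_2)\geq s_{k_n}(\delta_1,\delta_2)$ for some $k_n\to\infty$. If the stated condition fails, Theorem \ref{main}(i) shows that the right-hand side tends to infinity for arbitrarily small fixed precisions. \ $\blacksquare$

\begin{remark}
The class of $C^1$ disturbances with $|\partial_tp_W|,|\partial_yp_W|\leq1$, denoted by $\bar{\mathcal{W}}_0$ in \cite{KMP}, is contained in our class with $\alpha=\beta=1$. By Theorem \ref{tested}(ii), the term $\delta_2n^{1/2}$ in \cite[Corollary 1(ii)]{KMP} can for this class be replaced by $\delta_2^\kappa$, at the cost of the slower rate $n^{-\kappa}$.
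\end{remark}

\section{Conclusions}
We determined the order at which the error under H\"older analytic noise must grow when an algorithm is made more accurate for exact information. The growth is at most $\sqrt{\log n}$, and its order does not depend on the spatial regularity of the noise. For exactly known integrands it disappears precisely under Young's condition $\alpha+\varrho>1$.

For $\alpha>\beta/2$ we have not determined the sharp dependence of $s_n$ on $\delta_2$. Our exponent $\kappa$ is very small, and the tests of Section 4 are designed for the proof rather than for computation. The clipped quadrature needs no such tests, and it attains the optimal growth whenever $\delta_1,\delta_2>0$ and $\alpha<1$.

\end{document}
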